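# Outage Common Randomness Capacity of a Two-Receiver Slow Fading Channel to Within a Constant, via Kakeya Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender with two antennas generates common randomness (CR) with two single-antenna receivers over a real Gaussian channel. The first receiver's channel is known. The second has a bounded random state that stays fixed and is unknown to the sender. For every such state distribution, we characterize the total outage CR capacity and the outage sum capacity to within a constant, in terms of smallest discrete Kakeya sets.

For finitely many rational states, the degrees of freedom (DoF) are exactly $2-1/\beta$, where $\beta$ is a sum-difference exponent. For equally spaced, equiprobable states, they tend to one with the number of states if and only if the arithmetic Kakeya conjecture holds. For states with a density, we lower the DoF bound from $3/2$ to $1.404$, and from $4/3$ to $1.253$ in a variant with both channels unknown. With one unknown channel, collapse to one DoF is then equivalent to a dimension-free Kakeya estimate, which we leave open. In the lower triangular deterministic model with a bounded state density, we prove the collapse and find the capacity explicitly to within a constant.

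## I. Introduction

Common randomness is a resource for identification, for coding against jammers and for key agreement. Ahlswede and Csiszár [2] determined how much of it two terminals can extract from correlated sources. Ezzine, Wiese, Deppe and Boche [1] solved the outage version for a multiple-antenna slow fading link with an arbitrary state distribution. Their proof chooses a likely set of states and serves all of them with one Gaussian codebook.

In a network, one sender needs CR with several terminals. We ask what replaces the formula of [1] when there are two receivers. The new difficulty is that the signal for one receiver interferes at the other, through a coefficient that the sender does not know.

For message transmission, this difficulty has been studied through the DoF. Lapidoth, Shamai and Wigger [3] conjectured that imprecise channel knowledge reduces the sum DoF from two to one. Davoodi and Jafar [4] proved this when the fading coefficients at different times have a bounded joint density (see also [5, Def. 5]). That hypothesis excludes slow fading.

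For a state that stays fixed, the best upper bounds we know of come from the compound channel of Weingarten, Shamai and Kramer [6]. They are $3/2$ when one channel is unknown and $4/3$ when both are. A collapse with a growing number of states was conjectured in [6]. However, Gou, Jafar and Wang [7] and Maddah-Ali [8] showed that these bounds are attained for almost every finite set of states. This leaves open both structured finite sets and continuous distributions.

Our first contribution is a constant-gap capacity formula for an arbitrary bounded state distribution, when one channel is known. As the state varies, the interference caused by a codeword moves along a line. The codeword fixes the direction of the line, and the other antenna can translate it. The sender therefore wants to pack a line of every direction into a small set, which is the Kakeya problem. We prove that no protocol does better by more than a constant.

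Our second contribution is to evaluate this formula. For finitely many rational states it gives exactly the sum-difference exponents of Bourgain [9] and Katz and Tao [10], [11]; see [12], [13] for their entropy form. For states with a density it gives a bound below $3/2$. Additive combinatorics has been used before for interference channels, where the inputs are independent [14], [15]. Here the inputs may be arbitrarily dependent, as in the sum-difference problem.

Our third contribution is a constant-gap solution of the same problem in the lower triangular model of Niesen and Maddah-Ali [18], for states with a bounded density.

*Paper Outline:* Section II gives the model and the results. Sections III–V prove the main theorems, and Section VI proves an auxiliary result used in all of them. Section VII treats the lower triangular model. Section VIII concludes.

*Notation:* Logarithms are to base 2, and $[k]=\{0,\dots,k-1\}$. Floors of vectors are taken coordinatewise. For a real random vector $T$ we write $\mathsf H(T|W)=H(\lfloor T\rfloor\,|\,W)$. Constants in $O(\cdot)$ depend only on the sizes of the source alphabets and on any parameters shown as subscripts.

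## II. System Model, Definitions and Results

### A. System Model for CR Generation

Terminals $A$, $B_1$ and $B_2$ observe the components $X^n$, $Y_1^n$ and $Y_2^n$ of a memoryless source with finite alphabets. Terminal $A$ also has private randomness. It transmits over the real channel

$$Z_1=V+\xi_1,\qquad Z_2=U+GV+\xi_2. \tag{1}$$

Here $U,V\in\mathbb R^n$ are the blocks sent on the two antennas, and $\xi_1,\xi_2$ are standard Gaussian vectors. The scalar state $G$ has an arbitrary distribution on $[0,1]$. Only the receivers know its value. The state, the two noise vectors, the source and the private randomness are independent. This is the canonical form of [4], with the state held fixed.

A protocol of block-length $n$ consists of:

1. A map from $X^n$ and the private randomness to variables $K_1\in\mathcal K_1$ and $K_2\in\mathcal K_2$.
2. A map from the same data to $(U,V)$, with $\|U\|^2+\|V\|^2\le nP$.
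3. For $j=1,2$, a map from $(Y_j^n,Z_j,G)$ to $L_j\in\mathcal K_j$.

### B. Definitions and Main Results

The first definition extends that of [1] to two receivers.

**Definition 1.** Let $0\le\eta<1$. A number $R$ is an *achievable $\eta$-outage CR rate* if there is a constant $c$ such that, for all $\alpha,\delta>0$ and all large $n$, some protocol satisfies

$$\mathbb P\big[\,\mathbb P[(K_1,K_2)\ne(L_1,L_2)\,|\,G]\le\alpha\,\big]\ge1-\eta,$$

$$|\mathcal K_1|,|\mathcal K_2|\le2^{cn},\qquad H(K_1,K_2)>n(R-\delta).$$

The supremum of these rates is $C_\eta(P)$. The DoF are

$$D_\eta=\limsup_{P\to\infty}\frac{C_\eta(P)}{\frac12\log P}.$$

**Definition 2.** Let $\mathcal S\subseteq[0,1]$ be nonempty. A set $\mathcal F\subset\mathbb Z^n$ is an *$(\mathcal S,k)$-Kakeya set* if for every $v\in[k]^n$ there is an $a(v)\in\mathbb R^n$ with

$$\lfloor a(v)+tv\rfloor\in\mathcal F\qquad\text{for all }t\in\mathcal S.$$

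Let $\gamma(\mathcal S,k)$ be the infimum of $\frac1n\log|\mathcal F|$ over all $n$ and all such sets.

The choice $a=0$ shows that $0\le\gamma(\mathcal S,k)\le\log k$.

**Theorem 1.** *Let $P\ge8$ and $k=\lfloor\sqrt{P/2}\rfloor$. For every distribution of $G$ on $[0,1]$ and every $\eta\in[0,1)$,*

$$C_\eta(P)=2\log k-\inf_{\mathcal S:\ \mathbb P[G\in\mathcal S]\ge1-\eta}\gamma(\mathcal S,k)+O(1),$$

*where $\mathcal S$ ranges over Borel sets. The constant does not depend on $P$, $\eta$ or the state distribution.*

**Remark 1.** The direct proof uses independent uniform $K_1,K_2$ and ignores the source. Hence all our results also hold for the outage sum capacity of independent messages, under average error. For $\eta=0$ and finitely many states, this is the compound sum capacity.

**Definition 3.** For a finite set $\mathcal R\subset\mathbb Q$, the *sum-difference exponent* $\beta(\mathcal R)$ is the least constant such that

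$$H(V_0)\le\beta(\mathcal R)\max_{r\in\mathcal R}H(U_0+rV_0) \tag{2}$$

for all rational random variables $U_0,V_0$ with finite support. We set $1/\beta(\mathcal R)=0$ if $|\mathcal R|=1$, and $\beta^*=\inf_{\mathcal R}\beta(\mathcal R)$.

In the notation of [13], $\beta(\mathcal R)=\mathrm{SD}(\mathcal R;\infty)$. It is invariant under invertible rational affine maps of $\mathcal R$, and it does not increase when $\mathcal R$ grows. Every finite $\mathcal R$ lies in an arithmetic progression, so

$$\lim_{r\to\infty}\beta([r])=\beta^*. \tag{3}$$

The *arithmetic Kakeya conjecture* states that $\beta^*=1$. Katz and Tao proved that $\beta^*\le1.67513\ldots$ [11], [13].

**Theorem 2.** *If $G$ takes finitely many values, all rational, then*

$$D_\eta=2-\min_{\mathcal R:\ \mathbb P[G\in\mathcal R]\ge1-\eta}\frac1{\beta(\mathcal R)},$$

*where $\mathcal R$ ranges over the subsets of the support of $G$.*

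**Corollary 2.1.** *Let $G$ be uniform on $\{0,\frac1r,\dots,\frac{r-1}r\}$, and fix $\eta<1$. Then $D_\eta\to2-1/\beta^*$ as $r\to\infty$. In particular, $D_\eta\to1$ if and only if the arithmetic Kakeya conjecture holds.*

**Remark 2.** By projective invariance, $\beta(\{0,\frac12,1\})=\mathrm{SD}(\{0,1,\infty\};-1)$, which lies between $1.77898$ and $11/6$ [13]. These three states therefore give $1.4378\le D_0\le16/11$. Three generic states give $3/2$ [7].

For continuous distributions, the relevant constant is

$$\kappa=\liminf_{k\to\infty}\frac{\gamma([0,1],k)}{\log k}.$$

**Theorem 3.** *If $G$ has a density on $[0,1]$, then for every $\eta\in[0,1)$,*

$$2-\kappa\le D_\eta\le\min\Big\{1+\frac{1-\kappa}{1-\eta},\ 2-\frac1{\beta^*}\Big\}.$$

*In particular, $D_0=2-\kappa$ and $D_\eta<1.404$.*

**Corollary 3.1.** *The following are equivalent: $D_\eta=1$ for some density and some $\eta<1$; $D_\eta=1$ for all densities and all $\eta<1$; and $\kappa=1$. These statements follow from the arithmetic Kakeya conjecture. They imply, for every $n$, that a compact subset of $\mathbb R^n$ containing a unit segment in every direction has Minkowski dimension $n$.*

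**Remark 3.** The last statement was proved for $n=3$ by Wang and Zahl [16], and a proof for all $n$ has been announced, as reported in [17]. Such a result does not directly give $\kappa=1$. It fixes the dimension and refines the resolution, whereas $\kappa$ requires a bound that is uniform in the dimension.

**Theorem 4.** *Replace the first equation of (1) by $Z_1=V+G'U+\xi_1$, and take $(G,G')$ as the state. If $G$ and $G'$ each have a density on $[0,\frac12]$, then for every $\eta\in[0,1)$,*

$$D_\eta\le\frac{2\beta^*}{1+\beta^*}<1.253.$$

### C. Auxiliary Result

The next result turns any difference of entropies into a small Kakeya set.

**Theorem 5.** *Let $U\in\mathbb R^n$ be a bounded random vector, let $V$ take values in $[k]^n$, and let $W$ be any random variable. For every nonempty $\mathcal S\subseteq[0,1]$,*

$$H(V|W)-\sup_{t\in\mathcal S}\mathsf H(U+tV|W)\le n\big(\log k-\gamma(\mathcal S,k)+5\big).$$

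## III. Proof of Theorem 1

We first collect standard facts about rounding. Similar estimates are used in [4].

**Lemma 1.** *Let $T\in\mathbb R^n$ have a finite second moment.*

*(a) If $\mathbb E\|T\|^2\le nb^2$ with $b\ge1$, then $\mathsf H(T)\le n\log b+O(n)$.*

*(b) The value of $\mathsf H(T|W)$ changes by $O(n)$ if we add to $T$ a random vector of second moment $O(n)$, add a function of $W$, or multiply $T$ by a number in $[\frac12,2]$.*

*(c) If $\xi$ is standard Gaussian and independent of $(T,W)$, then $I(T;T+\xi|W)=\mathsf H(T|W)+O(n)$.*

*Proof.* An integer random variable with second moment $\sigma^2$ has entropy at most $\frac12\log(2\pi e(\sigma^2+\frac1{12}))$. Summing over coordinates and using concavity gives (a).

For the first operation in (b), apply (a) to the difference of the two floors. For the other two, given $W$, each floor determines the other up to $4^n$ possibilities.

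For (c), we have

$$I(T;T+\xi|W)\le\mathsf H(T|W)+I(T;T+\xi\,|\,\lfloor T\rfloor,W)\le\mathsf H(T|W)+n/2.$$

In the other direction,

$$I(T;T+\xi|W)\ge\mathsf H(T|W)-H(\lfloor T\rfloor-\lfloor T+\xi\rfloor),$$

and the last entropy is $O(n)$ by (a). ∎

### A. Direct Proof

Fix $\mathcal S$ with $\mathbb P[G\in\mathcal S]\ge1-\eta$. Cartesian products of $(\mathcal S,k)$-Kakeya sets are again $(\mathcal S,k)$-Kakeya sets. So for every large $n$ there is one, $\mathcal F\subset\mathbb Z^n$, with $\log|\mathcal F|\le n(\gamma(\mathcal S,k)+1)$.

Let $\mathcal B=\{e\in\mathbb Z^n:\|e\|\le3\sqrt n\}$. Lemma 1(a) gives $\log|\mathcal B|=O(n)$. If $\|\xi\|\le2\sqrt n$, then $\lfloor y+\xi\rfloor-\lfloor y\rfloor\in\mathcal B$ for every $y\in\mathbb R^n$. Put

$$M_1=\Big\lceil\frac{(k/2)^n}{|\mathcal B|}\Big\rceil,\qquad M_2=\Big\lceil\frac{(k/2)^n}{|\mathcal F||\mathcal B|}\Big\rceil.$$

Draw codewords $v_1,\dots,v_{M_1}$ and $c_1,\dots,c_{M_2}$ independently and uniformly from $[k]^n$. Terminal $A$ chooses independent uniform indices $K_1,K_2$ and sends

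$$V=v_{K_1},\qquad U=\big(a(V)+c_{K_2}\big)\bmod k\ \in[0,k)^n.$$

The power constraint holds because $2k^2\le P$. In state $g$ we have, modulo $k$,

$$\lfloor Z_1\rfloor\equiv v_{K_1}+\lfloor\xi_1\rfloor,\qquad \lfloor Z_2\rfloor\equiv c_{K_2}+f_g,\qquad f_g:=\lfloor a(V)+gV+\xi_2\rfloor.$$

Terminal $B_1$ looks for a unique $i$ with $\lfloor Z_1\rfloor-v_i\in\mathcal B$ modulo $k$. Terminal $B_2$ looks for a unique $j$ with $\lfloor Z_2\rfloor-c_j\in\mathcal F+\mathcal B$ modulo $k$. If both noise vectors have norm at most $2\sqrt n$, the true indices pass these tests for all $g\in\mathcal S$.

Fix $(V,\xi_2)$. As $g$ runs over $[0,1]$, each coordinate of $f_g$ is nondecreasing and grows by at most $k-1$. Thus $f_g$ takes at most $nk$ values. The probability that an error occurs for *some* $g\in\mathcal S$ is therefore at most

$$2\,\mathbb P[\|\xi_1\|>2\sqrt n]+\frac{(M_1-1)|\mathcal B|}{k^n}+nk\,\frac{(M_2-1)|\mathcal F||\mathcal B|}{k^n}\le o(1)+(1+nk)2^{-n}.$$

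Hence there are codebooks whose error probability tends to zero uniformly on $\mathcal S$. Finally,

$$H(K_1,K_2)=\log M_1M_2\ge n\big(2\log k-\gamma(\mathcal S,k)-O(1)\big).$$

### B. Converse Proof

Take a protocol as in Definition 1 with $\alpha\le1/(c+1)$. Let $\mathcal S$ be the set of states in which its error probability is at most $\alpha$. Then $\mathbb P[G\in\mathcal S]\ge1-\eta$.

Fix $g\in\mathcal S$ and condition on $G=g$. This does not change the law of $(K_1,K_2,U,V)$. The Fano terms and the entropies $H(Y_j^n)$ are $O(n)$. Therefore

$$H(K_2)\le I(K_2;Z_2)+O(n)=I(U+gV;Z_2)-I(U+gV;Z_2|K_2)+O(n),$$

$$H(K_1|K_2)\le I(K_1;Z_1|K_2)+O(n)\le I(V;Z_1|K_2)+O(n).$$

By Lemma 1,

$$H(K_2)\le n\log k-\mathsf H(U+gV|K_2)+O(n), \tag{4}$$

$$H(K_1|K_2)\le\mathsf H(V|K_2)+O(n). \tag{5}$$

Write $\lfloor V\rfloor=kQ+\bar V$ with $\bar V\in[k]^n$, and set $W=(K_2,Q)$. Since $Q=\lfloor V/k\rfloor$, Lemma 1(a) gives $H(Q)=O(n)$. Together with Lemma 1(b), this yields

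$$\mathsf H(V|K_2)\le H(\bar V|W)+O(n),\qquad \mathsf H(U+gV|K_2)\ge\mathsf H(U+g\bar V|W)-O(n).$$

Add (4) and (5), optimize over $g\in\mathcal S$, and apply Theorem 5:

$$\begin{aligned}H(K_1,K_2)&\le n\log k+H(\bar V|W)-\sup_{g\in\mathcal S}\mathsf H(U+g\bar V|W)+O(n)\\&\le n\big(2\log k-\gamma(\mathcal S,k)+O(1)\big).\end{aligned}$$

This proves Theorem 1. ∎

## IV. Proof of Theorem 2

The function $\gamma(\mathcal S,k)$ is monotone in $\mathcal S$. By Theorem 1, it suffices to show that every nonempty finite $\mathcal R\subset\mathbb Q\cap[0,1]$ satisfies

$$\lim_{k\to\infty}\frac{\gamma(\mathcal R,k)}{\log k}=\frac1{\beta(\mathcal R)}. \tag{6}$$

If $\mathcal R=\{r\}$, the choice $a(v)=-rv$ gives $\gamma=0$. So let $|\mathcal R|\ge2$, write $\beta=\beta(\mathcal R)\in[1,2]$, and let $q$ be a common denominator of $\mathcal R$.

### A. Direct Proof

We compress a near-extremizer of (2) into the input range by a random dilation modulo one, a device also used in [12].

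Fix a small $\epsilon>0$. Choose finitely supported $U_0,V_0$ with

$$h:=H(V_0)>0,\qquad h':=\max_{r\in\mathcal R}H(U_0+rV_0)\le(1/\beta+\epsilon)h.$$

After scaling, both are integer valued. Take $\ell=\lfloor(1-\epsilon)(\log k)/h\rfloor$ independent copies $(U_0^\ell,V_0^\ell)$. Let $\theta$ be uniform on $[0,1)^\ell$ and independent of them. With $\{\cdot\}$ denoting the fractional part, put

$$U=\frac kq\{q\,\theta\cdot U_0^\ell\},\qquad V'=k\{\theta\cdot V_0^\ell\},\qquad V=\lfloor V'\rfloor\in[k].$$

For $r\in\mathcal R$, the number $\frac qk(U+rV')$ lies in $[0,q+1)$. It is congruent modulo one to $q\,\theta\cdot(U_0^\ell+rV_0^\ell)$. Hence $H(U+rV'|\theta)\le\ell h'+\log(q+1)$, and so

$$\mathsf H(U+rV|\theta)\le\ell h'+O_{\mathcal R}(1).$$

With probability tending to one, $V_0^\ell$ lies in a typical set of at most $k^{1-\epsilon/2}$ sequences. For distinct integer sequences $y,y'$, the number $\theta\cdot(y-y')$ is uniform modulo one. They thus produce the same $V$ with probability at most $2/k$. So $V_0^\ell$ can be recovered from $(V,\theta)$ with vanishing error probability. Fano's inequality gives $H(V|\theta)\ge\ell h-o(\ell)$.

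Theorem 5, with $n=1$ and $W=\theta$, now gives

$$\log k-\gamma(\mathcal R,k)\ge(1-\epsilon)(1-1/\beta-\epsilon)\log k-o(\log k).$$

Letting $\epsilon\to0$ bounds the upper limit in (6) by $1/\beta$.

### B. Converse Proof

**Lemma 2.** *Let $U,V\in\mathbb R^n$ be bounded, let $W$ take finitely many values, and let $x\in\mathbb R$. Then*

$$\frac{\mathsf H(V|W)}{\beta(\mathcal R)}\le\max_{r\in\mathcal R}\mathsf H(U+(x+r)V|W)+O_{\mathcal R}(n).$$

*Proof.* Inequality (2) extends to vectors in $\mathbb Q^n$: apply a rational linear functional that is injective on each of the finite supports involved.

It also extends to entropies conditioned on $W$. For each $w$, take $\lfloor\ell\,\mathbb P[W=w]\rfloor$ independent samples from the conditional law given $W=w$. Concatenate all samples, apply (2), divide by $\ell$ and let $\ell\to\infty$.

Use this extension with $U_0=\lfloor U+xV\rfloor$ and $V_0=\lfloor V\rfloor$. The vector $U_0+rV_0$ lies in $q^{-1}\mathbb Z^n$ and is within $2$ of $U+(x+r)V$ in each coordinate. It is therefore determined by $\lfloor U+(x+r)V\rfloor$ up to $(5q)^n$ possibilities. ∎

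Let $\mathcal F$ be an $(\mathcal R,k)$-Kakeya set. Apply Lemma 2 with $V$ uniform on $[k]^n$, $U=a(V)$, $x=0$ and constant $W$. This gives $n(\log k)/\beta\le\log|\mathcal F|+O_{\mathcal R}(n)$, which completes the proof of (6) and of Theorem 2. ∎

*Proof of Corollary 2.1.* Szemerédi's theorem [24] states that, given $s>0$ and $r_0$, every subset of $[N]$ with at least $sN$ elements contains an $r_0$-term progression once $N$ is large enough.

Each set $\mathcal R$ admissible in Theorem 2 contains at least $(1-\eta)r$ of the $r$ states. So for large $r$, every such set satisfies $\beta^*\le\beta(\mathcal R)\le\beta([r_0])$. Now use (3). ∎

## V. Proofs of Theorems 3 and 4

The set of served states may change with $P$ and $n$. We therefore need a bound that is uniform over all sets of a given measure. The idea of finding progressions in such sets goes back to Bourgain [9].

**Lemma 3.** *Let $s,\epsilon>0$, and let $\mathcal S\subseteq[0,1]$ have Lebesgue measure at least $s$. For $U,V,W$ as in Lemma 2,*

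$$\frac{\mathsf H(V|W)}{\beta^*+\epsilon}\le\sup_{t\in\mathcal S}\mathsf H(U+tV|W)+O_{s,\epsilon}(n).$$

*Proof.* Choose $r_0$ with $\beta([r_0])\le\beta^*+\epsilon$, and take $N=N(s,r_0)$ from Szemerédi's theorem. Averaging over $x\in[0,1/N)$ gives an $x$ with $x+j/N\in\mathcal S$ for at least $sN$ values $j\in[N]$.

Hence $\mathcal S\supseteq x+\mathcal R$ for an $r_0$-term progression $\mathcal R\subseteq N^{-1}[N]$. There are only finitely many such progressions, so Lemma 2 applies with a uniform constant. ∎

### A. Proof of Theorem 3

The lower bound follows from Theorem 1 with $\mathcal S=[0,1]$.

For the upper bounds, let $\mathbb P[G\in\mathcal S]\ge1-\eta$. Let $\mathcal F\subset\mathbb Z^n$ be an $(\mathcal S,k)$-Kakeya set, and let $V$ be uniform on $[k]^n$.

By absolute continuity, $\mathcal S$ has Lebesgue measure at least some $s>0$ that depends only on $\eta$ and the density. Lemma 3 with $U=a(V)$ gives

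$$\gamma(\mathcal S,k)\ge\frac{\log k}{\beta^*+\epsilon}-O_{s,\epsilon}(1).$$

Theorem 1 then yields $D_\eta\le2-1/\beta^*$.

For the other bound, fix $0<\epsilon<1-\eta$. Let $W$ be a copy of $G$ independent of $V$, and put $U=a(V)+WV$. Translation is continuous in $L^1$. So there is an integer $N$, depending only on $\epsilon$ and the density, such that

$$\mathbb P[W+t\in\mathcal S]\ge1-\eta-\epsilon\qquad\text{for all }t\in[0,1/N].$$

Given $W=w$, the vector $\lfloor U+tV\rfloor$ is a function of $V$. It lies in $\mathcal F$ whenever $w+t\in\mathcal S$. For $t\in[0,1/N]$ we thus have

$$H(V|W)-\mathsf H(U+tV|W)\ge(1-\eta-\epsilon)(n\log k-\log|\mathcal F|).$$

Apply Theorem 5 to the set $[0,1/N]$ and optimize over $\mathcal F$:

$$(1-\eta-\epsilon)\big(\log k-\gamma(\mathcal S,k)\big)\le\log k-\gamma([0,1/N],k)+5. \tag{7}$$

If $\mathcal F'\subset\mathbb Z^n$ is a $([0,1/N],k)$-Kakeya set with base points $a'(v)$, then $N\mathcal F'+[N]^n$ is a $([0,1],k)$-Kakeya set with base points $Na'(v)$. Hence

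$$\gamma([0,1],k)\le\gamma([0,1/N],k)+\log N.$$

Insert this into (7), use Theorem 1, and let $k\to\infty$ and then $\epsilon\to0$. We obtain $D_\eta\le1+(1-\kappa)/(1-\eta)$. ∎

*Proof of Corollary 3.1.* The equivalences and the inequality $\kappa\ge1/\beta^*$ are immediate from Theorem 3.

Let $E\subset\mathbb R^n$ be compact and contain a unit segment in every direction. Then $k\sqrt n\,E$ contains a translate of $[0,1]v$ for every $v\in[k]^n$. So $\lfloor k\sqrt n\,E\rfloor$ is a $([0,1],k)$-Kakeya set. Its size is the number of grid cubes of side $1/(k\sqrt n)$ that meet $E$. The lower Minkowski dimension of $E$ is therefore at least $n\kappa$. ∎

### B. Proof of Theorem 4

Take a protocol with $\alpha\le1/(c+1)$. The states with error probability at most $\alpha$ contain a compact set of probability at least $(1-\eta)/2$. Let $\mathcal S$ and $\mathcal S'$ be its projections onto the coordinates $g$ and $g'$. Both have Lebesgue measure at least some $s>0$ that does not depend on the protocol.

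The argument of Section III-B gives (4) for every $g\in\mathcal S$. For a fixed $g'\in\mathcal S'$, it gives (5) with $V'=V+g'U$ in place of $V$. Moreover,

$$U+gV=(1-gg')(U+tV'),\qquad t=\frac g{1-gg'}\in[0,1].$$

The map $g\mapsto t$ has derivative at least one, so the image of $\mathcal S$ has measure at least $s$. Put $\beta=\beta^*+\epsilon$. Lemmas 1(b) and 3, with $W=K_2$, give

$$H(K_2)+H(K_1|K_2)/\beta\le n\log k+O_{s,\epsilon}(n).$$

By symmetry, the same holds with $K_1$ and $K_2$ exchanged. The two left-hand sides add up to

$$(1+1/\beta)H(K_1,K_2)+(1-1/\beta)I(K_1;K_2).$$

The second term is nonnegative, so $D_\eta\le2\beta/(1+\beta)$. Let $\epsilon\to0$. ∎

## VI. Proof of Theorem 5

We pass from entropies to typical sets, and then supply the missing directions by random translations. Both steps have counterparts for exact progressions in [12].

Choose a finite $\mathcal S_0\subseteq\mathcal S$ such that every point of $\mathcal S$ is within $1/k$ of $\mathcal S_0$. Put

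$$h=H(V|W),\qquad h'=\max_{t\in\mathcal S_0}\mathsf H(U+tV|W).$$

Take $\ell$ independent copies of $(U,V,W)$, and write $p(\cdot|\cdot)$ for conditional probability mass functions. For large $\ell$, the law of large numbers shows that with probability at least $\frac12$,

$$p(V^\ell|W^\ell)\le2^{-\ell(h-1)}\quad\text{and}\quad p(\lfloor U^\ell+tV^\ell\rfloor\,|\,W^\ell)\ge2^{-\ell(h'+1)}\ \text{ for all }t\in\mathcal S_0.$$

Fix a value of $W^\ell$ for which this event has conditional probability at least $\frac12$. We obtain a set $\mathcal V\subseteq[k]^{n\ell}$, points $u(v)$ for $v\in\mathcal V$, and sets $\mathcal A_t\subset\mathbb Z^{n\ell}$ such that

$$|\mathcal V|\ge2^{\ell(h-1)-1},\qquad|\mathcal A_t|\le2^{\ell(h'+1)},\qquad\lfloor u(v)+tv\rfloor\in\mathcal A_t$$

for all $v\in\mathcal V$ and $t\in\mathcal S_0$.

Let $b$ be uniform on $\{-k,\dots,k-1\}^{n\ell}$. A given point of $[k]^{n\ell}$ lies in $\mathcal V+b$ with probability $|\mathcal V|/(2k)^{n\ell}$. By the union bound, $[k]^{n\ell}$ can be covered by

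$$J=\big\lceil(2k)^{n\ell}\,|\mathcal V|^{-1}(n\ell\ln k+1)\big\rceil$$

translates of $\mathcal V$.

Write each direction in $[k]^{n\ell}$ as $v+b$, with $v\in\mathcal V$ and $b$ one of these translations. Give it the base point $u(v)$. For $t\in\mathcal S$, choose $t_0\in\mathcal S_0$ with $|t-t_0|\le1/k$. Then

$$u(v)+t(v+b)=\big(u(v)+t_0v\big)+t_0b+(t-t_0)(v+b).$$

The coordinates of the last term lie in $(-1,1)$. So the floor of this vector belongs to

$$\mathcal A_{t_0}+\lfloor t_0b\rfloor+\{-1,0,1,2\}^{n\ell}.$$

The union of these sets over $t_0$ and $b$ is an $(\mathcal S,k)$-Kakeya set of size at most $J\,|\mathcal S_0|\,2^{\ell(h'+1)}4^{n\ell}$. Letting $\ell\to\infty$ gives

$$\gamma(\mathcal S,k)\le\log k+3+\frac{h'-h+2}n,$$

which implies the theorem. ∎

## VII. Application: The Lower Triangular Model

The model of [18] keeps the binary digits above the noise level and discards carries. Inputs and state lie in the ring $\mathbb A=\mathbb F_2[z]/(z^m)$, and (1) becomes

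$$Z_1=V,\qquad Z_2=U+GV,\qquad U,V\in\mathbb A^n.$$

The number $m$ plays the role of $\frac12\log P$. Let $C_\eta^{\rm det}(m)$ be the capacity according to Definition 1.

**Theorem 6.** *If $\mathbb P[G=g]\le b\,2^{-m}$ for all $g\in\mathbb A$, then*

$$m+\log m-O(1)\le C_\eta^{\rm det}(m)\le m+\log m+\log\frac b{1-\eta}+O(1).$$

For fixed $b$ and $\eta$, the DoF thus collapse to one, although the gain over time sharing is unbounded.

*Proof.* For $\mathcal S\subseteq\mathbb A$, call $\mathcal F\subseteq\mathbb A^n$ an $\mathcal S$-Kakeya set if it contains a translate $a(v)+\mathcal Sv$ for every $v\in\mathbb A^n$. Let $\gamma(\mathcal S)$ be the infimum of $\frac1n\log|\mathcal F|$.

The proofs of Theorems 5 and 1 apply with $\mathbb A$ in place of $[k]$, after deleting the floors, the noise and the reduction modulo $k$. In them we take $\mathcal S_0=\mathcal S$, $\mathcal B=\{0\}$, and translations uniform on $\mathbb A^{n\ell}$. This gives

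$$C_\eta^{\rm det}(m)=2m-\inf_{\mathcal S:\ \mathbb P[G\in\mathcal S]\ge1-\eta}\gamma(\mathcal S)+O(1).$$

Every admissible $\mathcal S$ has at least $(1-\eta)2^m/b$ elements. The theorem now follows from the next two lemmas. ∎

The first lemma is a carry-free analogue of Keich's construction [23].

**Lemma 4.** *We have $\gamma(\mathbb A)\le m-l$, where $l=\lfloor\log(m+1)\rfloor-1$.*

*Proof.* Consider the binary tree of all strings of length at most $l$. It has at most $m$ nodes. List them in post-order as $\tau_0,\tau_1,\dots$, so that each subtree occupies an interval ending with its root. Read each string as the initial coefficients of an element of $\mathbb A$, and pad the list with zeros to length $m$. For $v=\sum_iv_iz^i$, put $a(v)=\sum_iv_i\tau_iz^i$.

Given $t\in\mathbb A$, let $j$ be the position of the leaf formed by its first $l$ coefficients. For $0\le u\le l$, the ancestor $u$ levels above this leaf has position at least $j+u$. So $\tau_{j+u}$ lies in the subtree of that ancestor, and $z^{l-u}$ divides $\tau_{j+u}+t$. Also $j+l<m$.

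The $\mathbb F_2$-linear map $v\mapsto a(v)+tv$ therefore sends $z^j\mathbb A$ into $z^{j+l}\mathbb A$. Its kernel has dimension at least $l$, so its image $\mathcal I_t$ has at most $2^{m-l}$ elements. The set $\bigcup_t\mathcal I_t^n$ is an $\mathbb A$-Kakeya set of size at most $2^{m+n(m-l)}$. Let $n\to\infty$. ∎

The second lemma uses the method of Arsovski [19], in the positive-characteristic form of Salvatore [20], together with multiplicities [22]. Dhar [21] combined these ideas over $\mathbb Z/p^m\mathbb Z$. For slow fading we need a bound whose base does not depend on $n$.

**Lemma 5.** *Every $\mathcal S$-Kakeya set $\mathcal F\subseteq\mathbb A^n$ satisfies*

$$|\mathcal F|\ge\Big(\frac{|\mathcal S|}{2m+2}\Big)^n.$$

*Proof.* **Step 1: An embedding.** Work in an algebraic closure of $\mathbb F_2((\pi))$, with valuation ring $\mathcal O$. Let $\phi(y)=y^2+\pi y$, which is additive. For $v=\sum_jv_jz^j$, put $\phi_v=\sum_jv_j\phi^{\circ j}$, where $\phi^{\circ j}$ is the $j$-fold iterate.

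Choose $\zeta$ with $\phi^{\circ(m-1)}(\zeta)=\pi$, so that $\phi^{\circ m}(\zeta)=0$. The kernel of $v\mapsto\phi_v(\zeta)$ is an ideal of $\mathbb F_2[z]$ that contains $z^m$ but not $z^{m-1}$. Hence $\zeta_v=\phi_v(\zeta)$ defines an injective map on $\mathbb A$, and

$$\zeta_{a+tv}=\zeta_a+\phi_v(\zeta_t).$$

Modulo the maximal ideal of $\mathcal O$, the monic polynomial $\phi^{\circ m}$ reduces to $y^{2^m}$. So every $\zeta_v$ lies in $\mathcal O$ and reduces to zero. The polynomial $\phi_v$ reduces to $w_v=\sum_{j<m}v_jy^{2^j}$. We use this notation coordinatewise for vectors.

**Step 2: A vanishing polynomial.** Let $s=|\mathcal S|$, let $r$ be a positive integer, and let $d$ be the largest integer with $(m+1)d<rs$. Suppose that

$$|\mathcal F|\binom{2r+n-1}n<\binom{d+n}n. \tag{8}$$

Then a nonzero polynomial $p$ in $n$ variables, of degree at most $d$, vanishes to order $2r$ at $\zeta_x$ for every $x\in\mathcal F$. Scale $p$ so that its coefficients lie in $\mathcal O$ and its reduction $\bar p$ is nonzero.

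Let $p^{(\alpha)}$ be a Hasse derivative with $|\alpha|\le r$. For $v\in\mathbb A^n$, the polynomial $p^{(\alpha)}(\zeta_{a(v)}+\phi_v(y))$ is divisible in $\mathcal O[y]$ by the monic polynomial $\prod_{t\in\mathcal S}(y-\zeta_t)^r$. After reduction,

$$\operatorname{ord}_y\bar p^{(\alpha)}(w_v)\ge rs\qquad\text{for all }v\in\mathbb A^n,\ |\alpha|\le r. \tag{9}$$

**Step 3: Interpolation.** For an integer $i\ge0$, let $\omega_i=w_v$, where the coefficients of $v\in\mathbb A$ are the $m$ lowest binary digits of $i$. Then $\omega_i=\omega_{i'}$ if $2^m$ divides $i-i'$. Otherwise, $\operatorname{ord}_y(\omega_i-\omega_{i'})$ is the largest power of two dividing $i-i'$.

For a polynomial $f$ in one variable, let $\Delta_ef$ be the sum of the residues of $f(x)/\prod_{i=0}^e(x-\omega_i)$ at its finite poles. This divided difference annihilates $x^j$ for $j<e$ and maps $x^e$ to $1$.

A node $\omega$ has multiplicity $\mu\le1+e/2^m$. Its residue is $\sum_{j<\mu}f^{(j)}(\omega)\,c_{\mu-1-j}$, where $c_u$ is the coefficient of $x^u$ in $\prod_{\omega_i\ne\omega}(\omega-\omega_i+x)^{-1}$. At most $e/2^j$ other indices in $\{0,\dots,e\}$ are congruent to a given one modulo $2^j$. Hence, for $u<\mu$,

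$$-\operatorname{ord}_yc_u\le\sum_{\omega_i\ne\omega}\operatorname{ord}_y(\omega-\omega_i)+u\,2^{m-1}\le(m+1)e.$$

Choose a monomial $x_1^{e_1}\cdots x_n^{e_n}$ of maximal total degree in $\bar p$, and apply $\Delta_{e_i}$ in the $i$-th variable for every $i$. The result is the coefficient of this monomial, a nonzero constant of order zero in $y$.

The result is also a combination of values $\bar p^{(\alpha)}(w_v)$ with $|\alpha|\le d/2^m\le r$, whose coefficients have order at least $-(m+1)d$. By (9), its order is at least $rs-(m+1)d>0$. This is a contradiction.

So (8) fails for every $r$. Letting $r\to\infty$ proves the lemma. ∎

## VIII. Conclusion

With one receiver, the outage CR capacity is governed by a log-determinant [1]. For the two-receiver channel (1), it is governed up to a constant by the size of Kakeya sets. This gives the sum-difference exponents an operational meaning, and it shows that evaluating the DoF for equally spaced states in the limit would decide the arithmetic Kakeya conjecture.

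We have not decided whether the DoF of the Gaussian channel collapse when the state has a density. Our results give $0.596<\kappa\le1$, and Theorem 6 proves the analogue of $\kappa=1$ without carries. Complex-valued states and more than two receivers are not treated here.

## References

[1] R. Ezzine, M. Wiese, C. Deppe and H. Boche, "Outage common randomness capacity characterization of multiple-antenna slow fading channels," arXiv, May 2021.

[2] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography. II. CR capacity," *IEEE Trans. Inf. Theory*, 1998.

[3] A. Lapidoth, S. Shamai and M. Wigger, "On the capacity of fading MIMO broadcast channels with imperfect transmitter side-information," Allerton Conference, 2005.

[4] A. G. Davoodi and S. A. Jafar, "Aligned image sets under channel uncertainty," arXiv:1403.1541.

[5] A. G. Davoodi and S. A. Jafar, "Network coherence time matters," arXiv:1705.02775.

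[6] H. Weingarten, S. Shamai and G. Kramer, "On the compound MIMO broadcast channel," ITA Workshop, 2007.

[7] T. Gou, S. A. Jafar and C. Wang, "On the degrees of freedom of finite state compound wireless networks," arXiv:0909.4177.

[8] M. A. Maddah-Ali, "On the degrees of freedom of the compound MIMO broadcast channels with finite states," arXiv:0909.5006.

[9] J. Bourgain, "On the dimension of Kakeya sets and related maximal inequalities," *Geom. Funct. Anal.*, 1999.

[10] N. H. Katz and T. Tao, "Bounds on arithmetic projections, and applications to the Kakeya conjecture," *Math. Res. Lett.*, 1999.

[11] N. H. Katz and T. Tao, "New bounds for Kakeya problems," *J. Anal. Math.*, 2002.

[12] B. Green and I. Z. Ruzsa, "On the arithmetic Kakeya conjecture of Katz and Tao," *Period. Math. Hungar.*, 2019.

[13] T. Tao, "Sum-difference exponents for boundedly many slopes, and rational complexity," arXiv:2511.15135.

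[14] R. Etkin and E. Ordentlich, "The degrees-of-freedom of the $K$-user Gaussian interference channel is discontinuous at rational channel coefficients," *IEEE Trans. Inf. Theory*, 2009.

[15] Y. Wu, S. Shamai and S. Verdú, "Information dimension and the degrees of freedom of the interference channel," *IEEE Trans. Inf. Theory*, 2015.

[16] H. Wang and J. Zahl, "Volume estimates for unions of convex sets, and the Kakeya set conjecture in three dimensions," arXiv:2502.17655.

[17] N. Kulkarni, "A Kakeya estimate for sticky sets using a planebrush," arXiv:2611.41538.

[18] U. Niesen and M. A. Maddah-Ali, "Interference alignment: From degrees of freedom to constant-gap capacity approximations," *IEEE Trans. Inf. Theory*, 2013.

[19] B. Arsovski, "The $p$-adic Kakeya conjecture," *J. Amer. Math. Soc.*, 2024.

[20] A. Salvatore, "The Kakeya conjecture on local fields of positive characteristic," *Mathematika*, 2023.

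[21] M. Dhar, "The Kakeya set conjecture over $\mathbb Z/N\mathbb Z$ for general $N$," *Advances in Combinatorics*, 2024.

[22] Z. Dvir, S. Kopparty, S. Saraf and M. Sudan, "Extensions to the method of multiplicities, with applications to Kakeya sets and mergers," *SIAM J. Comput.*, 2013.

[23] U. Keich, "On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $\mathbb R^2$," *Bull. London Math. Soc.*, 1999.

[24] E. Szemerédi, "On sets of integers containing no $k$ elements in arithmetic progression," *Acta Arith.*, 1975.
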